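\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\def\QED{\hfill $\Box$\par\vskip 5pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{center}
{\Large\bf Pairwise Variations with Tolerances}\\[8pt]
{\Large\bf and a Cube-Root Number of Derivative Calculations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study minimization of a convex function with $L$-Lipschitz gradient over a polytope with $n$ vertices and diameter $B$, in an arbitrary norm. For accuracy $\alpha$, put $K=LB^{2}/\alpha$. Conditional gradient methods calculate $O(nK)$ partial derivatives with respect to the vertex weights, and the accelerated gradient method calculates $O(n\sqrt{K\ln n})$. We give a randomized version of Konnov's method of pairwise variations that makes at most $64K$ steps and calculates $O(nK^{1/3}+n^{1/3}K)$ partial derivatives on average. When $n$ exceeds a constant multiple of $K$, both estimates are optimal up to absolute constants among sparse methods. An accelerated version retains the order $nK^{1/3}$, up to logarithms, for $n\le K\le n^{3}$.

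{\bf Key words:} Convex optimization; polytope; pairwise variations; threshold control; adaptive sampling; complexity bounds.
\end{abstract}

\section{Introduction}\label{s1}

We are concerned with the problem
\begin{equation}\label{eq:prob}
f^{*}=\min_{x\in D}f(x),\qquad D={\rm conv}\{z^{1},\dots,z^{n}\}\subset\mathbb{R}^{m},\quad n\ge2,
\end{equation}
where $f$ is convex, its gradient is Lipschitz continuous on $D$ with constant $L$, and $D$ has diameter $B$. The norm is arbitrary. A point $x\in D$ with $f(x)-f^{*}\le\alpha$ is called an $\alpha$-solution. We write $K=LB^{2}/\alpha$ and call $\langle f'(x),z^{i}\rangle$ the {\em price} of the vertex $z^{i}$ at $x$. On the standard simplex, a price is one partial derivative of $f$.

The conditional gradient method \cite{FW56} moves toward the cheapest vertex. It finds an $\alpha$-solution in $O(K)$ steps and uses only $O(K)$ vertices \cite{Cla10,Jag13}. Its pairwise versions transfer weight from one vertex to another; see \cite{LJ15,GM16,TTP22}. When the vertices have to be inspected one by one, each search for the cheapest vertex costs $n$ prices.

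To reduce this cost, Konnov \cite{Kon17} proposed the method of pairwise variations with tolerances (PVM), which accepts any pair whose price difference reaches a threshold. His Theorem 4.1 estimates the number of steps by $O((1+2n\sigma)^{2}K)$, where $\sigma$ is the largest price on $D$. His experiments show a saving in the number of partial derivatives, but the estimate does not explain it, since one step may still need $n$ prices. Later threshold methods \cite{BPZ17,TTP22} make $O(K)$ steps, which gives $O(nK)$ prices. The best general first-order bound known to us is $O(n\sqrt{K\ln n})$ prices. It belongs to the accelerated gradient method with the entropy distance \cite{Nes05}, whose iterates are not sparse.

In this paper we keep the steps and the two-level structure of (PVM) and change the rules for choosing a pair and for finishing a stage. The resulting descent method finds an $\alpha$-solution with
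$$
\mbox{at most } 64K \mbox{ steps and, on average, } O(nK^{1/3}+n^{1/3}K) \mbox{ prices.}
$$
In the large-scale case $K\le n$, the whole run therefore costs as many prices as $O(K^{1/3})$ conditional gradient steps. The choice of pairs adapts Clarkson's reweighting technique \cite{Cla95}, with a large multiplier as in \cite{AKZ19}. Cube-root estimates are known for some related problems, and we compare them with ours in Section \ref{s7}.

Section \ref{s2} contains the descent inequalities. The method is stated and justified in Section \ref{s3}, and the main theorem is obtained in Section \ref{s4}. Matching lower bounds are proved in Section \ref{s5}. Section \ref{s6} treats the case $K\ge n$, and Section \ref{s7} deals with implementation and earlier work.

\section{Preliminary properties}\label{s2}

Let $I=\{1,\dots,n\}$, let $\Sigma$ be the standard simplex in $\mathbb{R}^{n}$ with vertices $e^{i}$, and let $[s]_{+}=\max\{s,0\}$. For weight vectors $u,v\in\Sigma$ put
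$$
x(u)=\sum_{i\in I}u_{i}z^{i},\qquad \varphi(u)=f(x(u)),\qquad d(u,v)=\tfrac12\|u-v\|_{1},
$$
$$
p_{i}(u)=\langle f'(x(u)),z^{i}\rangle,\qquad \bar p(u)=\sum_{i\in I}u_{i}p_{i}(u).
$$
Thus $p(u)=\varphi'(u)$. We fix a minimizer $u^{*}$ of $\varphi$ on $\Sigma$. Besides convexity and differentiability, we use only the following condition with a known constant $C>0$:
\begin{equation}\label{eq:C}
|\langle p(u)-p(v),e^{i}-e^{j}\rangle|\le C\,d(u,v)\qquad\forall u,v\in\Sigma,\ \forall i,j\in I.
\end{equation}
Splitting $v-u$ into its positive and negative parts gives
\begin{equation}\label{eq:split}
v-u=d(u,v)(u'-u'')\quad\mbox{for some } u',u''\in\Sigma .
\end{equation}
Hence $\|x(u)-x(v)\|\le B\,d(u,v)$, and (\ref{eq:C}) holds with $C=LB^{2}$. From now on $K=C/\alpha$, and we suppose that $K\ge1$.

\begin{lemma}\label{lm:basic}
For all $u,v\in\Sigma$,
\begin{eqnarray}
&&\varphi(v)\le\varphi(u)+\langle p(u),v-u\rangle+0.5\,C\,d(u,v)^{2},\label{eq:upper}\\
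&&\varphi(u)-f^{*}\le\sum_{j\in I}u^{*}_{j}(\bar p(u)-p_{j}(u)).\label{eq:gap}
\end{eqnarray}
If $j$ minimizes $p_{j}(e^{1})$, then $\varphi(e^{j})-f^{*}\le C/2$.
\end{lemma}
{\bf Proof.} By (\ref{eq:C}) and (\ref{eq:split}), we have $\langle p(u+s(v-u))-p(u),v-u\rangle\le sC\,d(u,v)^{2}$ for $s\in[0,1]$. Integration gives (\ref{eq:upper}). Inequality (\ref{eq:gap}) follows from convexity. Finally,
$\varphi(e^{j})\le\varphi(e^{1})+\langle p(e^{1}),u^{*}-e^{1}\rangle+C/2\le f^{*}+C/2$. \QED

Let $M$ be a positive integer, $\varepsilon=1/M$ and $\delta=C\varepsilon$. A vector $u\in\Sigma$ whose components are multiples of $\varepsilon$ is regarded as a collection of $M$ {\em portions} of weight $\varepsilon$. Each portion has the price of the vertex that holds it. If $u_{i}\ge\varepsilon$, a {\em trial} of the pair $(i,j)$ calculates $p_{i}(u)$ and $p_{j}(u)$ and sets
$$
u:=u+\varepsilon(e^{j}-e^{i})\quad\mbox{if}\quad p_{i}(u)-p_{j}(u)\ge\delta .
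$$
Otherwise $u$ is unchanged. A trial that changes $u$ is called a {\em variation}. It is a step of (PVM) with tolerances $\varepsilon$, $\delta$ and a fixed stepsize.

\begin{lemma}\label{lm:trial}
A trial decreases $\varphi$ by at least $\varepsilon[p_{i}(u)-p_{j}(u)-\delta]_{+}$. A variation decreases $\varphi$ by at least $\varepsilon\delta/2$.
\end{lemma}
{\bf Proof.} By (\ref{eq:upper}), a variation decreases $\varphi$ by at least $\varepsilon(p_{i}(u)-p_{j}(u)-\delta/2)$. For any other trial the claimed decrease is zero. \QED

A very cheap vertex yields a much larger decrease.

\begin{lemma}\label{lm:series}
Let $T\le M$ be a positive integer, and let $\bar p(u)-p_{j}(u)\ge(T+1)\delta$. Let $i_{1},\dots,i_{T}$ be the indices, possibly repeated, that hold the $T$ most expensive portions of $u$. Then the successive trials of $(i_{1},j),\dots,(i_{T},j)$ decrease $\varphi$ by at least $\varepsilon\delta T^{2}/2$.
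\end{lemma}
{\bf Proof.} The trials concern different portions, so all of them are admissible. Before the $k$-th trial, the current vector is within distance $(k-1)\varepsilon$ of $u$. By (\ref{eq:C}) and Lemma \ref{lm:trial}, this trial decreases $\varphi$ by at least $\varepsilon(p_{i_{k}}(u)-p_{j}(u)-k\delta)$. Since $\sum_{k}p_{i_{k}}(u)\ge T\bar p(u)$, the total decrease is at least $\varepsilon\delta\,(T(T+1)-T(T+1)/2)\ge\varepsilon\delta T^{2}/2$. \QED

\section{Method and its convergence}\label{s3}

The method of randomized pairwise variations (RPV for short) mostly makes trials of random pairs. Occasionally it makes a {\em scan}, that is, it calculates all $n$ prices.

\medskip\noindent
{\bf Method (RPV).}\\
{\em Initialization:} Choose $\rho\ge2$. Find $j$ minimizing $p_{j}(e^{1})$, and set $w^{0}:=e^{j}$, $l:=1$.\\
{\em Step 0:} Set $u:=w^{l-1}$, $t:=0$, $S_{j}:=0$ for $j\in I$, and
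$$
M:=2^{l},\quad\varepsilon:=1/M,\quad\delta:=C\varepsilon,\quad T:=\lceil M^{1/3}\rceil,\quad\gamma:=T/(2\rho M).
$$
{\em Step 1:} With probability $\gamma$ go to Step 2. Otherwise draw $i$ with probability $u_{i}$ and, independently, $j$ with probability $b_{j}/W$, where
$$
b_{j}=\rho^{S_{j}/(T\delta)},\qquad W=\sum_{j\in I}b_{j}.
$$
Make the trial of $(i,j)$ and repeat Step 1.\\
{\em Step 2:} Make a scan and set $s_{j}:=[\bar p(u)-p_{j}(u)-\delta]_{+}$ for $j\in I$. If $s_{j}>T\delta$ for some $j$, make the series of $T$ trials from Lemma \ref{lm:series} and go to Step 1.\\
{\em Step 3:} Set $t:=t+1$ and $S_{j}:=S_{j}+s_{j}$ for $j\in I$. If $\max_{j}S_{j}>t\delta$, go to Step 1. Otherwise set $w^{l}:=u$, $l:=l+1$ and go to Step 0. {\em (Restart)}
\medskip

The work done for one value of $l$ is called a stage. An iteration is one execution of Step 1, together with Steps 2 and 3 when they follow it. Since $\varepsilon$ is halved at each restart, the weights are always multiples of $\varepsilon$. Also $T\le M$, so $\gamma\le1/4$ and all the trials are admissible. By Lemma \ref{lm:trial}, $\varphi(u)$ never increases.

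The first properties hold for every outcome of the random choices.

\begin{proposition}\label{pro:det}
Each generated vector $w^{l}$ satisfies $\varphi(w^{l})-f^{*}\le2^{1-l}C$. During stage $l$, the total decrease of $\varphi$ is at most $4\delta$, there are at most $8M$ variations, and there are at most $8M/T^{2}$ series of trials.
\end{proposition}
{\bf Proof.} For $l=0$ the inequality follows from Lemma \ref{lm:basic}. Suppose that stage $l\ge1$ is completed. At each of its $t$ executions of Step 3, monotonicity and (\ref{eq:gap}) give
$$
\varphi(w^{l})-f^{*}\le\varphi(u)-f^{*}\le\delta+\sum_{j\in I}u^{*}_{j}s_{j}.
$$
Averaging these inequalities and using the restart test, we obtain
$$
\varphi(w^{l})-f^{*}\le\delta+\max_{j}S_{j}/t\le2\delta=2^{1-l}C.
$$
Consequently, every stage starts with $\varphi(u)-f^{*}\le4\delta$. The two counts now follow from Lemmas \ref{lm:trial} and \ref{lm:series}. \QED

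We next bound the number of scans. The proof uses the fact that one quantity controls both the expected decrease of $\varphi$ and the expected growth of $\ln W$. Put
$$
\Lambda=9+(\ln n+4)/\ln\rho .
$$

\begin{proposition}\label{pro:scan}
At stage $l$, the expected number of scans is at most $\Lambda T$, and the expected number of iterations is at most $2\rho\Lambda M$.
\end{proposition}
{\bf Proof.} Let $X_{k}$ be the value of
$$
\sum_{j\in I}\frac{b_{j}}{W}\,[\bar p(u)-p_{j}(u)-\delta]_{+}
$$
at the beginning of the $k$-th iteration of the stage. Set $X_{k}=0$ if the stage has already ended.

Condition on the events preceding this iteration. The random trial in Step 1 takes place with probability at least $1/2$. By Lemma \ref{lm:trial} and Jensen's inequality with respect to $i$, the expected decrease of $\varphi$ is at least $\varepsilon X_{k}/2$. Proposition \ref{pro:det} therefore gives
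\begin{equation}\label{eq:sumX}
\sum_{k}\E X_{k}\le8\delta M .
\end{equation}

The number $W$ changes only in Step 3, where $0\le s_{j}\le T\delta$. Since $\rho^{y}\le1+\rho y$ for $y\in[0,1]$, this step multiplies $W$ by a factor between $1$ and $1+\rho X_{k}/(T\delta)$. Its conditional probability is at most $\gamma$. By (\ref{eq:sumX}), after any fixed number of iterations, or at the end of the stage if that comes first,
\begin{equation}\label{eq:lnW}
\E\ln W\le\ln n+\frac{\gamma\rho}{T\delta}\,8\delta M=\ln n+4 .
\end{equation}

If $t\ge2$, then the $(t-1)$-th execution of Step 3 did not finish the stage. Hence $S_{j}>(t-1)\delta$ for some $j$, and $W\ge\rho^{(t-1)/T}$. It follows that $t\le1+T\ln W/\ln\rho$ at all times. A scan that does not lead to Step 3 starts a series of trials, and there are at most $8M/T^{2}\le8T$ such scans. By (\ref{eq:lnW}) and monotone convergence, the expected number of scans is at most
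$$
8T+1+T(\ln n+4)/\ln\rho\le\Lambda T .
$$
Each iteration contains a scan with conditional probability $\gamma$. So the expected number of iterations is at most $\Lambda T/\gamma=2\rho\Lambda M$. \QED

\begin{theorem}\label{thm:conv}
With probability one:

(i) every stage of (RPV) is finite;

(ii) $x(w^{l})$ is a convex combination of at most $2^{l}$ vertices, and $f(x(w^{l}))-f^{*}\le2^{1-l}C$;

(iii) every limit point of $\{x(w^{l})\}$ solves (\ref{eq:prob}).
\end{theorem}
{\bf Proof.} Proposition \ref{pro:scan} gives (i). The vector $w^{l}$ consists of $2^{l}$ portions, so Proposition \ref{pro:det} gives (ii). Assertion (iii) follows from (ii) by continuity. \QED

\section{Complexity estimates}\label{s4}

Take $l(\alpha)=\lceil\log_{2}(2K)\rceil$. Then $x(w^{l(\alpha)})$ is an $\alpha$-solution and $2^{l(\alpha)}<4K$. Therefore
\begin{equation}\label{eq:sums}
\sum_{l=1}^{l(\alpha)}2^{l}\le8K,\qquad
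\sum_{l=1}^{l(\alpha)}2^{l/3}\le\frac{(4K)^{1/3}}{1-2^{-1/3}}\le7.7K^{1/3}.
\end{equation}
By Proposition \ref{pro:det}, these stages contain at most $64K$ variations.

A scan costs $n$ prices and a trial costs two. We have $T\le2M^{1/3}$ and $\rho\Lambda\ge18$. By Propositions \ref{pro:det} and \ref{pro:scan}, the expected number of prices at stage $l$ is at most
$$
n\Lambda T+4\rho\Lambda M+2T\cdot8M/T^{2}\le\Lambda(2nM^{1/3}+5\rho M).
$$
We sum these bounds by (\ref{eq:sums}) and add $n$ prices for the initialization. We also note that $\rho=4n^{1/3}$ gives $3\ln\rho\ge\ln n+4$, so that $\Lambda\le12$. This proves the main result.

\begin{theorem}\label{thm:main}
Let $f$ be convex, let (\ref{eq:C}) hold, and let $K=C/\alpha\ge1$. With probability one, (RPV) finds an $\alpha$-solution that is a convex combination of fewer than $4K$ vertices, after at most $64K$ variations. It uses no values of $f$, and the expected number $P(\alpha)$ of calculated prices satisfies
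$$
P(\alpha)\le\Big(9+\frac{\ln n+4}{\ln\rho}\Big)\big(16\,nK^{1/3}+40\rho K\big).
$$
In particular, for $\rho=4n^{1/3}$,
$$
P(\alpha)\le192\,nK^{1/3}+1920\,n^{1/3}K,
$$
which is $O(nK^{1/3})$ when $K\le n$. For $\rho=2$, we have $P(\alpha)=O((nK^{1/3}+K)\ln n)$.
\end{theorem}

Neither choice of $\rho$ depends on $\alpha$. Randomness affects only the cost of the method, and the accuracy of the returned point is guaranteed.

\section{Lower bounds}\label{s5}

In this section $D=\Sigma$ and the norm is Euclidean, so that $B^{2}=2$.

The lower bound on the number of steps is known \cite{Cla10,Jag13}. For $f(x)=C\|x\|^{2}/4$ we have $f^{*}=C/(4n)$, while $f(x)\ge C/(4s)$ if $x$ has $s$ nonzero components. For $K\le n$, an $\alpha$-solution thus has at least $K/5$ nonzero components. To reach it from a vertex, at least $K/5-1$ pairwise steps are needed.

We turn to the number of prices. Consider a randomized method that knows $n$, $C$ and $\alpha$, and learns about $f$ by asking for single prices and for function values at points of $D$. Function values are free. We call the method {\em sparse} if the supports of all its query points and of its output together contain at most $n/128$ indices. Its steps are otherwise arbitrary. Up to stage $l(\alpha)$, (RPV) uses at most $64K+2$ vertices, so it is sparse when $n\ge10^{4}K$.

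Suppose that
\begin{equation}\label{eq:range}
n\ge128,\qquad 11^{3}\le K\le(n/8)^{3}.
\end{equation}
In this section put $T=\lfloor K^{1/3}/11\rfloor$, $R=4T$ and $q=\lfloor n/128\rfloor$. Then $1\le T\le n/88$. We hide the usual chain quadratic \cite{Nes04} in a permutation $\pi$ of $I$ by setting
$$
f_{\pi}=\frac{C}{8}\,h_{\pi},\qquad h_{\pi}(x)=\frac12\sum_{i\in I}(x_{i}-x_{\pi(i)})^{2}-\frac{2x_{1}}{R^{2}} .
$$
The Hessian of $h_{\pi}$ has norm at most $4$, so $f_{\pi}$ satisfies $LB^{2}\le C$. Let $\sigma_{k}=\pi^{k}(1)$ for integers $k$. Let $\mathcal G$ be the event that the cycle of $\pi$ through $1$ is longer than $8T$. For a uniformly random $\pi$, the length of this cycle is uniform on $I$. Hence $\Prob(\mathcal G)\ge7/8$.

\begin{lemma}\label{lm:chain}
On $\mathcal G$, every $\alpha$-solution for $f_{\pi}$ has positive components at all the indices $\sigma_{0},\dots,\sigma_{T}$.
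\end{lemma}
{\bf Proof.} Take $x_{\sigma_{k}}=(R-|k|)/R^{2}$ for $|k|\le R$, and let the other components be zero. This point lies in $\Sigma$ and gives $h_{\pi}(x)=-R^{-3}$. On the other hand, if $x_{\sigma_{k}}=0$ for some $0\le k\le T$, the Cauchy--Schwarz inequality gives
$$
h_{\pi}(x)\ge\frac{x_{1}^{2}}{2T}-\frac{2x_{1}}{R^{2}}\ge-\frac{2T}{R^{4}}=-\frac{1}{2R^{3}} .
$$
In this case $f_{\pi}(x)-f^{*}\ge C/(1024T^{3})>\alpha$. \QED

Fix the random choices of a sparse method, and let $\pi$ be uniformly random. The pairs $(i,\pi(i))$ are called {\em links}. We describe the run by two operations. The index $1$ is {\em opened} first. Before a point is queried or returned, the indices of its support that are not yet open are opened one at a time, and they stay open. A request for the $j$-th price is a {\em test} of $j$. A {\em phase} ends after every $q$-th test. We make the following announcements:

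(a) after $j$ is opened or tested, the list of all links between $j$ and open indices, in either direction;

(b) at the end of a phase, the list of all links having an open end.

\noindent
The formula for $h_{\pi}$ shows that these lists determine all the answers to the method. Hence they also determine its next operation. Given a history $\mathcal H$ of announcements, $\pi$ is uniform among the permutations compatible with it. Let $\nu$ be the number of consecutive announced links in the sequence $(\sigma_{0},\sigma_{1}),(\sigma_{1},\sigma_{2}),\dots$, counted from its beginning. This number is determined by $\mathcal H$.

\begin{lemma}\label{lm:switch}
If $\nu<k\le T$, then $\Prob(\mathcal G,\ \sigma_{k}=j\mid\mathcal H)\le2/n$ for each $j\in I$.
\end{lemma}
{\bf Proof.} Let $U$ consist of the open indices and the indices tested in the current phase, so that $|U|\le2q+1$. Take a compatible $\pi\in\mathcal G$ with $\sigma_{k}=j$. There are at least $n-2|U|-T\ge n/2$ indices $i$ with
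$$
i\notin U,\qquad\pi(i)\notin U,\qquad i\notin\{\sigma_{0},\dots,\sigma_{T-1}\}.
$$
For each of them, let $\pi'$ be obtained by exchanging the values of $\pi$ at $i$ and $\sigma_{\nu}$.

The removed links $(\sigma_{\nu},\sigma_{\nu+1})$ and $(i,\pi(i))$ have not been announced. Each of the two new links has an end outside $U$, so the lists of the current phase do not change. The lists of completed phases concern only links at indices that were open when the last such phase ended. Both links at each of these indices have been announced, and they are retained. Thus $\pi'$ is compatible with $\mathcal H$.

Under $\pi'$ we have $i\mapsto\sigma_{\nu+1}\mapsto\dots\mapsto\sigma_{k}=j$. Hence $i=(\pi')^{-(k-\nu)}(j)$, and the map $(\pi,i)\mapsto\pi'$ is injective. The estimate follows by counting. \QED

\begin{theorem}\label{thm:lower}
Let (\ref{eq:range}) hold. Suppose that a sparse method finds an $\alpha$-solution with probability at least $1/2$ for every convex quadratic function on $\Sigma$ with $LB^{2}\le C$. Then, for one of these functions, its expected number of prices is at least $c\,nK^{1/3}$, where $c>0$ is an absolute constant.
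\end{theorem}
{\bf Proof.} Call $k\in\{1,\dots,T\}$ {\em guessed} if $\sigma_{k}$ is opened at a moment when $\nu<k$, or is tested at a moment when $\nu=k-1$ and $\sigma_{k-1}$ is open. Here $\nu$ is taken just before the operation. The number $0$ is regarded as not guessed.

There are at most $q$ openings after the first. For fixed $k$, all tests made when $\nu=k-1$ and $\sigma_{k-1}$ is open belong to one phase, by (b). So there are at most $q$ such tests. Lemma \ref{lm:switch} gives
$$
\Prob(\mathcal G,\ k\mbox{ is guessed})\le2q\cdot2/n\le1/32 .
$$
We now average over the random choices of the method as well. By Markov's inequality, the probability that $\mathcal G$ holds and more than $T/4$ numbers are guessed is at most $1/8$. Thus, with probability at least $1/2-1/8-1/8=1/4$, the method succeeds, $\mathcal G$ holds, and at most $T/4$ numbers are guessed.

Consider such a run. By Lemma \ref{lm:chain}, the indices $\sigma_{0},\dots,\sigma_{T}$ are eventually opened, so all the links between them are announced. For at least $T/2$ values $k\in\{1,\dots,T\}$, neither $k-1$ nor $k$ is guessed. Take such a $k$ and consider the first announcement of $(\sigma_{k-1},\sigma_{k})$.

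Up to this announcement we have $\nu<k$, so $\sigma_{k}$ is not open when it is made. Hence $\sigma_{k-1}$ is open. Since $k-1$ is not guessed, $\nu=k-1$ just before the announcement. An announcement of type (a) could then arise only from a test of $\sigma_{k}$, and this would make $k$ guessed. So the announcement ends a phase, at a moment when $\nu=k-1$. Different values of $k$ therefore give different phases, and the run contains at least $qT/2$ tests.

The expected number of prices, averaged over $\pi$, is thus at least $qT/8$. It remains to note that $q\ge n/256$ and $T\ge K^{1/3}/22$. \QED

For $11^{3}\le K\le10^{-4}n$, the worst-case expected number of prices of the best sparse method is therefore of exact order $nK^{1/3}$. In this range (RPV) attains the optimal orders of steps and of prices simultaneously.

\section{The high accuracy case}\label{s6}

When $K$ is much larger than $n$, the term linear in $K$ dominates in Theorem \ref{thm:main}. Sparsity is no longer an advantage there, and we can reduce this term by acceleration. The outer scheme below is the accelerated entropy proximal scheme of \cite{CJJS23}, with the momentum damping of \cite{CHJJS22}; see also \cite{DN20}. Our contribution is the solution of its subproblems by random pairwise steps and rare scans.

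Let $K\ge n$. Dividing $f$ by $C$, we suppose that $C=1$ and $\alpha=1/K$. We calculate $p(e^{1})$ and delete each index $j$ with $p_{j}(e^{1})>\min_{i}p_{i}(e^{1})+1$. By (\ref{eq:C}), such an index is never the cheapest, so $u^{*}_{j}=0$. If one index remains, the problem is solved. Otherwise we keep the notation $n$, $I$, $\Sigma$ for the reduced problem, in which
\begin{equation}\label{eq:osc}
|p_{i}(u)-p_{j}(u)|\le2\qquad\forall u\in\Sigma,\ \forall i,j\in I.
\end{equation}
Put
$$
\kappa=(8K/\ln n)^{1/3}\ge2,\qquad\eta=1/\kappa,\qquad N=\lceil\kappa\ln n\rceil,\qquad Q=\kappa+2n,
$$
and let $H(u,v)=\sum_{i}u_{i}\ln(u_{i}/v_{i})$.

We first describe the subproblem. Let $g$ be a differentiable convex function on $\Sigma$ with
\begin{equation}\label{eq:g}
g(u)\le g(v)+\langle g'(v),u-v\rangle+0.5\,\kappa\,d(u,v)^{2}\qquad\forall u,v\in\Sigma.
\end{equation}
For a positive vector $q\in\Sigma$ and $\lambda\ge1$, set $F_{\lambda}(v)=g(v)/\lambda+H(v,q)$. For a positive vector $v\in\Sigma$, define
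$$
r_{i}=g'_{i}(v)/\lambda+\ln(v_{i}/q_{i})-\zeta,\qquad v^{+}_{i}=\frac{v_{i}\exp(-r_{i})}{\sum_{j}v_{j}\exp(-r_{j})},
$$
where $\zeta$ is chosen so that $\langle r,v\rangle=0$. Direct substitution gives
$$
H(v,v^{+})=\ln\sum_{j}v_{j}\exp(-r_{j}),
$$
$$
\Psi(u):=\langle r,u\rangle+H(u,v)=H(u,v^{+})-H(v,v^{+}).
$$
Convexity of $g$ and (\ref{eq:g}) yield
\begin{equation}\label{eq:model}
\Psi(u)\le F_{\lambda}(u)-F_{\lambda}(v)\le\Psi(u)+0.5\,\kappa\,d(u,v)^{2}\qquad\forall u\in\Sigma .
\end{equation}

\medskip\noindent
{\bf Procedure (P).} Start from a positive vector $v\in\Sigma$.\\
{\em Step 1:} With probability $1/Q$ go to Step 2. Otherwise draw $(i,j)\in I\times I$ with probability $v_{i}v_{j}h_{ij}/Q$, where $h_{ij}=\kappa+1/v_{i}+1/v_{j}$. Order the pair so that $s=r_{i}-r_{j}\ge0$, set
$$
v:=v+\frac{\min\{s,1\}}{2h_{ij}}\,(e^{j}-e^{i}),
$$
and repeat Step 1.\\
{\em Step 2:} Calculate $r$. If $H(v,v^{+})\le\eta$, stop. Otherwise let $J=\{i\in I: r_{i}<-1\}$. Set $c_{i}:=v_{i}(\exp(-r_{i})-1)$ for $i\in J$, $c_{i}:=0$ for $i\notin J$, and $\mu:=\sum_{i}c_{i}$. If $\mu\ge\eta/4$, set
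$$
\theta:=\eta/(4\mu),\qquad v:=(v+\theta c)/(1+\theta\mu).
$$
Go to Step 1.
\medskip

The probabilities of the pairs sum to one, and $v$ remains positive. The difference $r_{i}-r_{j}$ requires only two partial derivatives of $g$.

\begin{lemma}\label{lm:inner}
Procedure (P) never increases $F_{\lambda}$ and stops with probability one. If $\Delta$ is the total decrease of $F_{\lambda}$, then the expected number of calculated partial derivatives of $g$ is at most $96Q(1+\E\Delta/\eta)$.
\end{lemma}
{\bf Proof.} Let $\omega(s)=s^{2}/2$ for $|s|\le1$ and $\omega(s)=|s|-1/2$ otherwise. This function is convex. Put
$$
V=\sum_{i\in I}v_{i}\omega(r_{i}),\qquad Y=\sum_{i\in J}v_{i}(\exp(-r_{i})-1+r_{i}).
$$
We have $\exp(-s)-1+s\le2\omega(s)$ for $s\ge-1$, and $s\le0.6(\exp(s)-1)$ for $s\ge1$. Together with $\ln y\le y-1$, these inequalities give
\begin{equation}\label{eq:VY}
H(v,v^{+})\le2V+Y,\qquad0.4\mu\le Y\le\mu .
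\end{equation}

Suppose that Step 1 moves weight $\tau$ and produces $u$. Then
$$
H(u,v)\le\sum_{k}(u_{k}-v_{k})^{2}/v_{k}=\tau^{2}(1/v_{i}+1/v_{j}).
$$
By (\ref{eq:model}), $F_{\lambda}$ decreases by at least $\tau s-h_{ij}\tau^{2}\ge\tau s/2\ge\omega(s)/(4h_{ij})$. By Jensen's inequality, the expected decrease in a pairwise step is at least
\begin{equation}\label{eq:pair}
\frac1{4Q}\sum_{i,j}v_{i}v_{j}\,\omega(r_{i}-r_{j})\ge\frac{V}{4Q}.
\end{equation}

Suppose next that Step 2 produces $u=(v+\theta c)/S$, where $S=1+\theta\mu$. The convex function
$$
G(w)=\sum_{i}\big[w_{i}(r_{i}+\ln(w_{i}/v_{i}))-w_{i}+v_{i}\big]
$$
satisfies $G(v)=0$ and $G(v+c)=-Y$. Since $\theta\le1$, we get $G(v+\theta c)\le-0.4\theta\mu$. Put $\tau=\theta\mu/S\in[\eta/5,\eta/4]$. Then $d(u,v)\le\tau$ and
$$
\Psi(u)=G(v+\theta c)/S+1-1/S-\ln S\le-0.4\tau .
$$
By (\ref{eq:model}), $F_{\lambda}$ decreases by at least $\tau(0.4-\kappa\tau/2)\ge\eta/20$.

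Now consider one iteration, that is, Step 1 together with Step 2 if it follows. If $V\ge\eta/4$, the expected decrease is at least $\eta/(32Q)$ by (\ref{eq:pair}). If $V<\eta/4$, then Step 2 occurs with probability $1/Q$. By (\ref{eq:VY}), it either stops or has $\mu>\eta/2$ and decreases $F_{\lambda}$ by at least $\eta/20$. In both cases, the decrease divided by $\eta$, plus the indicator of stopping, has conditional expectation at least $1/(32Q)$.

Summing, we bound the expected number of iterations by $32Q(1+\E\Delta/\eta)$. This is finite, since $F_{\lambda}$ is bounded below. An iteration costs at most $2+n/Q\le3$ partial derivatives on average. \QED

The accelerated method uses (P) with decreasing values of $\lambda$.

\medskip\noindent
{\bf Method (APV).}\\
{\em Initialization:} Set $y:=q:=(1/n,\dots,1/n)$ and $A:=0$.\\
{\em Step 1:} Find $a>0$ from $a^{2}=\kappa(A+a)$, and define
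$$
g(v)=(A+a)\,\varphi\Big(\frac{Ay+av}{A+a}\Big).
$$
Set $v:=q$, and let $\lambda$ be the smallest power of two with $\lambda\ge2a\kappa$.\\
{\em Step 2:} Set $\lambda:=\lambda/2$ and update $v$ by applying (P) to $F_{\lambda}$. If $\lambda>1$ and $H(v,q)<2\eta$, repeat Step 2.\\
{\em Step 3:} Set $q:=v^{+}$, $y:=(Ay+(a/\lambda)v)/(A+a/\lambda)$ and $A:=A+a/\lambda$. If this step has been executed $N$ times with $\lambda=1$, return $x(y)$. Otherwise go to Step 1.
\medskip

By (\ref{eq:upper}), the function $g$ satisfies (\ref{eq:g}). Each of its partial derivatives is $a$ times a price at a feasible point.

\begin{theorem}\label{thm:acc}
Let $f$ be convex, let (\ref{eq:C}) hold, and let $K\ge n$. With probability one, (APV) returns an $\alpha$-solution. Its expected number of prices is
$$
O\big((n+K^{1/3})K^{1/3}(\ln n)^{2/3}\ln K\big).
$$
For $n\le K\le n^{3}$, this is $O(nK^{1/3}(\ln n)^{5/3})$.
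\end{theorem}
{\bf Proof.} Put $\Phi=A(\varphi(y)-f^{*})+H(u^{*},q)\ge0$. Initially $\Phi\le\ln n\le N\eta$. Let $H_{k}$ be the value of $H(v,q)$ just before the $k$-th execution of Step 3. At this moment $H(v,v^{+})\le\eta$. The left inequality in (\ref{eq:model}) and the bound $g(u^{*})\le A\varphi(y)+af^{*}$ give
$$
g(v)/\lambda+H_{k}+H(u^{*},v^{+})-\eta\le(A\varphi(y)+af^{*})/\lambda+H(u^{*},q).
$$
By convexity, the updated values $A'$, $y'$ satisfy
$$
A'\varphi(y')\le g(v)/\lambda+(1-1/\lambda)A\varphi(y).
$$
Combining the two inequalities, we obtain
\begin{equation}\label{eq:pot}
\Phi'\le\Phi+\eta-H_{k}.
\end{equation}
At most $N$ executions of Step 3 have $\lambda=1$. Each of the others has $H_{k}-\eta\ge H_{k}/2\ge\eta$. Summing (\ref{eq:pot}) gives
\begin{equation}\label{eq:sumH}
\sum_{k}H_{k}\le4N\eta,
\end{equation}
so Step 3 is executed at most $3N$ times. It also follows from (\ref{eq:pot}) that $\Phi\le2N\eta$ throughout.

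The equation for $a$ implies $\sqrt\kappa/2\le\sqrt{A+a}-\sqrt A\le\sqrt\kappa$. At termination we thus have $A\ge\kappa N^{2}/4$, and
$$
\varphi(y)-f^{*}\le\frac{8\eta}{\kappa N}\le\frac{8}{\kappa^{3}\ln n}=\alpha .
$$
The same inequalities give $a\le3N\kappa$. Hence the value of $\lambda$ in Step 1 is at most $12N\kappa^{2}\le192K$, and (P) is called at most $3N\log_{2}(192K)$ times.

It remains to bound the decreases $\Delta$. Consider a call with parameter $\lambda$, input $v$ and output $u$. The input satisfies the stopping test of (P) for the parameter $2\lambda$. For the first call after Step 1, this holds because $v=q$, so that (\ref{eq:osc}) gives $|r_{i}|\le\eta$ for that parameter. For the other calls, it holds because the preceding call has stopped. By (\ref{eq:model}), $F_{2\lambda}(v)\le F_{2\lambda}(u)+\eta$. Since $F_{\lambda}=2F_{2\lambda}-H(\cdot,q)$, we get
$$
\Delta=F_{\lambda}(v)-F_{\lambda}(u)\le2\eta+H(u,q).
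$$
The last term equals $H_{k}$ if the $k$-th execution of Step 3 follows, and is less than $2\eta$ otherwise. By (\ref{eq:sumH}), the sum of $1+\Delta/\eta$ over all calls is $O(N\ln K)$ in every run. Applying Lemma \ref{lm:inner} conditionally to each call, we obtain $O(QN\ln K)$ prices on average. Finally, $Q=O(n+K^{1/3})$ and $N=O(K^{1/3}(\ln n)^{2/3})$. The initial scan does not change the stated order. \QED

\section{Implementation issues}\label{s7}

In (RPV) it is convenient to store the list of $M$ portions, so that drawing $i$ means choosing a random entry. The distribution of $j$ changes only after a scan, and an alias table for it can be rebuilt in $O(n)$ operations. The most expensive portions can be found by linear-time weighted selection. The auxiliary arithmetic is therefore of the order of the bound in Theorem \ref{thm:main}. The method is intended for sets whose vertices can be listed, such as simplices, $\ell_{1}$-balls and convex hulls of data points. If a polytope has exponentially many vertices and a fast linear minimization routine, the number of prices is not a suitable measure of work.

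Several ingredients of (RPV) are known. The thresholds and restarts come from \cite{Kon17}, and dyadic stepsizes for pairwise steps appear in \cite{GM16}. The use of $\ln W$ is standard for multiplicative weights \cite{Cla95,AHK12}. Calculating a whole gradient at random times is familiar from variance reduction \cite{KHR20}. The exponent $1/3$ results from the alternative in Step 2. A scan either gives the guaranteed progress of $T^{2}$ variations, or shows that the sampling weights can be learned at the rate $1/(T\delta)$. For $\rho=4n^{1/3}$, these cases occur $O(M/T^{2})$ times and, on average, $O(T)$ times, and the two counts balance at $T^{3}=M$.

We now compare the estimates with those of other methods. Uniform subsampling of vertices \cite{KPA18} makes a conditional gradient step cheaper but increases the bound on the number of steps in the same proportion, which leaves $O(nK)$ prices. The cyclic method of \cite{MW23} has a bound of $O(nK)$ cycles, each with $n$ directional derivatives. The accelerated method \cite{Nes05} needs $O(\sqrt{K\ln n})$ whole gradients. For deterministic methods charged for a whole gradient at each query, the exponent $1/2$ cannot be lowered in large dimension when the norm is arbitrary \cite{GN15}. Theorems \ref{thm:main} and \ref{thm:acc} improve the resulting number of prices by the factor $K^{1/6}\sqrt{\ln n}$ for $K\le n$, and by $K^{1/6}$ up to logarithms for $n\le K\le n^{3}$. For larger $K$ one can use cutting plane methods, which need $O(n\ln K)$ gradients and function values.

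The closest cube-root results are of two kinds. First, for a function that is $L$-smooth in the Euclidean norm on an $\ell_{1}$-ball of radius $R$, about $(LR^{2}/\alpha)^{1/3}$ whole gradients suffice \cite{LGD26,MBGM26}; see \cite{Ouy26} for quadratic functions. Up to lower-order factors, this already gives $nK^{1/3}$ prices on the standard simplex with the Euclidean norm. It does not give this order for (\ref{eq:prob}) in general, because the Euclidean Lipschitz constant of $\varphi'$ can be of order $nC$.

Second, the maximum of $n$ convex $1$-Lipschitz functions on the Euclidean unit ball can be minimized to accuracy $\epsilon$ with about $n\epsilon^{-2/3}+\epsilon^{-2}$ evaluations of single functions and their gradients \cite{CJJS21,ACJJS21}; see also \cite{CJJS23}. With $K=\epsilon^{-2}$, this has the same form as our bound for $\rho=2$, and the problem is related to the dual of the Euclidean case of (\ref{eq:prob}). Working with the dual, however, requires access to the conjugate of $f$ or to its whole gradient. Theorem \ref{thm:main} uses only single prices at feasible points, holds in every norm, has no logarithmic factor for $K\le n$, and keeps the monotone sparse steps of (PVM).

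\section{Conclusions}

With adaptively sampled pairs, the method of pairwise variations needs $O(K)$ steps, independently of the number of vertices, and $O(nK^{1/3})$ prices on average when $K\le n$. Both orders are optimal for sparse methods once $n$ exceeds a constant multiple of $K$. Acceleration extends the cube-root estimate to $K\le n^{3}$ at the cost of logarithmic factors. Our lower bound does not cover methods with dense query points, including (APV), and we make no optimality claim for that class. The results are theoretical, and the methods have not been tested numerically.

\end{document}
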